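# A Short Coupling Proof of the Optimal Scaling Theorem for Additive Transformation Based Markov Chain Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** Additive transformation based Markov chain Monte Carlo (TMCMC) moves all coordinates by one random amount, with independent random signs. Dey and Bhattacharya showed that, for i.i.d. product targets, a coordinate of the accelerated chain converges to a Langevin diffusion, and deduced the optimal acceptance rate 0.439. We give a short proof of this theorem. When a proposal would be accepted for either value of the first sign, the first coordinate takes a fair step, which we read from a Brownian path. The other accepted moves are rare, and they add up to the drift. Gronwall's inequality then compares the chain with the diffusion directly. The proof uses no generator, tightness argument or functional limit theorem, and none of the original moment assumptions. We also apply it to TMCMC within Gibbs, to non-identical product targets, and to targets dominated by a Gaussian measure.

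## 1 Introduction

The performance of a Metropolis-type algorithm depends on the size of its proposals: small ones explore slowly, and large ones are seldom accepted. Roberts, Gelman and Gilks (1997) resolved this trade-off for random walk Metropolis (RWM) on i.i.d. product targets. They proved a diffusion limit in high dimension and maximized its speed, obtaining the acceptance rate 0.234. Neal and Roberts (2006) treated partial updates, Bédard (2007) treated non-identical components, and Mattingly, Pillai and Stuart (2012) treated changes of a Gaussian measure. Durmus et al. (2017) and Zanella, Bédard and Kendall (2017) weakened the regularity assumptions, using martingale problems and Dirichlet forms, respectively.

Additive TMCMC is due to Dutta and Bhattacharya (2014). The coordinates of its proposal are neither independent nor jointly normal, so the RWM theorems do not cover it. Its scaling theory was developed by Dey and Bhattacharya (2017), henceforth DB. Their principal result, Theorem 3.1, is the diffusion limit for i.i.d. targets. Its proof expands the log target to fourth order, verifies Lyapunov's condition, and expands a Gaussian formula for the acceptance probability to find the limiting generator. Dey and Bhattacharya (2019) reuse that proof for other step distributions.

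There are short recent treatments of the limiting acceptance rate and mean squared jump, by Dobson, Sanz-Serna and Zygalakis (2026) and, for randomized step sizes, by Grazzi, Livingstone and Riou-Durand (2026). These two quantities describe a single iteration, and their convergence does not give convergence of the process.

This paper makes two contributions. The first is an elementary proof of the full process limit, under fewer assumptions than in DB. Call an iteration *free* if its proposal would be accepted whichever sign the first coordinate received. Separating the free iterations from the others gives an exact identity

$$\text{first coordinate}=\text{initial value}+B(\text{clock})+\text{sum of rare corrections},$$

where $B$ is a Brownian motion. It then suffices to prove a law of large numbers for the clock and for the corrections. The second contribution is to carry this argument over to the other classes of targets in DB.

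Several ingredients are borrowed. Reading fair steps from Brownian exit times is the embedding of Skorohod (1965), familiar from proofs of Donsker's theorem. Conditioning on the step size and applying a central limit theorem to the signs is the idea of DB. The Gaussian identities (S.3) below go back to Roberts, Gelman and Gilks (1997). Summing one-step errors by stationarity, and exploiting the additive noise of the limit, follow Mattingly, Pillai and Stuart (2012), whose method is the closest to ours. What we add is the separation of the free iterations, which makes the embedding exact.

The paper is organized as follows. Section 2 describes the algorithm, and Section 3 states the main theorem. Sections 4 and 5 state the extensions. Section 6 compares the proof with earlier ones, and Section 7 concludes. All proofs are in the supplement that follows, whose sections carry the prefix "S-". The entire proof of the main theorem is Section S-1.

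## 2 A brief overview of additive TMCMC

Let $\pi$ be a positive density on $\mathbb R^d$, fix $\ell>0$, and put $a(r)=\min\{1,e^r\}$. An iteration from $x$ draws, independently, a standard normal $Z$, fair signs $b=(b_1,\ldots,b_d)$, and a uniform variable $V$ on $(0,1)$. Set

$$u=\ell|Z|,\qquad \epsilon=\frac{u}{\sqrt d},\qquad \Lambda=\log\frac{\pi(x+\epsilon b)}{\pi(x)}.$$

The chain moves to $x+\epsilon b$ if $V\le a(\Lambda)$, and otherwise stays at $x$.

The quantity $\pi(x)a(\Lambda)=\min\{\pi(x),\pi(x+\epsilon b)\}$ is unchanged by the measure-preserving map $(x,b)\mapsto(x+\epsilon b,-b)$. Hence the chain is reversible with respect to $\pi$. We write $X_k=(X_{k,1},\ldots,X_{k,d})$ for the state after $k$ iterations, $[\cdot]$ for the integer part, and $\Phi,\phi$ for the standard normal distribution function and density.

## 3 Optimal scaling for i.i.d. product targets

Let $\pi(x)=\prod_{i=1}^d f(x_i)$, and define

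$$\psi=(\log f)',\qquad \mathbb I=E_f\psi^2,\qquad U^d_t=X_{[dt],1}.$$

The following statement contains Theorem 3.1 of DB. They assume in addition that $f$ has a continuous third derivative and a fourth derivative almost everywhere, and they impose four moment conditions.

**Theorem 3.1.** *Let $f$ be a positive, twice continuously differentiable density with $\psi$ Lipschitz, and let $X_0\sim\pi$. Then $0<\mathbb I<\infty$. As $d\to\infty$, the process $U^d$ converges weakly in the Skorohod topology to the solution of*

$$dU_t=g(\ell)^{1/2}\,dB_t+\tfrac12 g(\ell)\psi(U_t)\,dt,\qquad U_0\sim f,\tag{1}$$

*where $B$ is a standard Brownian motion independent of $U_0$ and*

$$g(\ell)=4\ell^2\int_0^\infty t^2\,\Phi\Big(-\frac{t\ell\sqrt{\mathbb I}}2\Big)\phi(t)\,dt.\tag{2}$$

*The acceptance rate converges to*

$$\alpha(\ell)=4\int_0^\infty\Phi\Big(-\frac{t\ell\sqrt{\mathbb I}}2\Big)\phi(t)\,dt.$$

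**Corollary 3.1.** *The speed $g$ has a unique maximizer $\ell_{opt}$. To three decimal places, $\ell_{opt}\sqrt{\mathbb I}=2.426$ and $\alpha(\ell_{opt})=0.439$.*

The proofs are in Sections S-1 and S-2.

## 4 Non-identical components and TMCMC within Gibbs

Now let $\pi(x)=\prod_{j=1}^d\theta_jf(\theta_jx_j)$, where the scales $\theta_j>0$ may depend on $d$ and $\theta_1=1$. Each iteration also draws an independent vector $\chi\in\{0,1\}^d$. It proposes $x_j+\chi_jb_j\epsilon$ in coordinate $j$, where $\epsilon=\ell|Z|/\sqrt{n_d}$ and $n_d\to\infty$. Put $w_j=\chi_j\theta_j/\sqrt{n_d}$, and assume that

$$P(\chi_1=1)\to c>0,\qquad \max_j w_j\xrightarrow{P}0,\qquad \sum_jw_j^2\xrightarrow{P}\rho^2,\quad 0<\rho<\infty.\tag{3}$$

**Theorem 4.1.** *Let $f$ be as in Theorem 3.1, let $X_0\sim\pi$, and assume (3). Then $X_{[n_dt],1}$ converges weakly to the diffusion (1) with speed $c\rho^{-2}g(\rho\ell)$. The acceptance rate converges to $\alpha(\rho\ell)$.*

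The proof is in Section S-3. Corollary 3.1 then gives the following.

**Corollary 4.1.** *The optimal scale is $2.426/(\rho\sqrt{\mathbb I})$, and the optimal acceptance rate is $0.439$.*

Theorem 3.2 of DB is the case $\theta_j=1$, $n_d=d$, $\rho^2=c$. Their Theorems 4.1 and 4.2 correspond, in their notation, to $\rho^2=\xi^2$ and $\rho^2=c\xi^2$, with $\xi>0$. We have made explicit two conditions that their argument uses: the observed coordinate has unit scale, and each single coordinate contributes negligibly to the log ratio.

## 5 Diffusion approximation for a dependent family of targets

Let $\Sigma$ be a covariance operator on a separable Hilbert space, with orthonormal eigenbasis $\varphi_j$ and eigenvalues $\lambda_j^2>0$. Let $\mathbb H^s$ be the space with norm $\|x\|_s^2=\sum_jj^{2s}\langle x,\varphi_j\rangle^2$, and let $P^d$ project onto the first $d$ eigenvectors. We assume:

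1. $\sum_j j^{2s}\lambda_j^2<\infty$.
2. $\Psi:\mathbb H^s\to\mathbb R$ is bounded below and has a Lipschitz Fréchet derivative $\Psi'$.

Both follow from the assumptions that DB adopt from Mattingly, Pillai and Stuart (2012).

Put $\pi_0=N(0,\Sigma)$. Let $\pi$ and $\pi^d$ have densities proportional to $e^{-\Psi}$ with respect to $\pi_0$ and its image under $P^d$, respectively. The chain targets $\pi^d$, and its proposal adds $\sqrt{2\ell^2/d}\,|Z|\sum_{j\le d}b_j\lambda_j\varphi_j$ to the state. Let $z^d$ interpolate linearly between the values $z^d(k/d)=X_k$. The next result contains Theorem 5.1 of DB and is proved in Section S-4.

**Theorem 5.1.** *If $X_0\sim\pi^d$, then for every $T>0$ the process $z^d$ converges weakly in $C([0,T],\mathbb H^s)$ to the solution of*

$$dz=-g_*\,\big(z+\Sigma\nabla\Psi(z)\big)\,dt+\sqrt{2g_*}\,dW,\qquad z(0)\sim\pi.$$

*Here $W$ is a Brownian motion with covariance $\Sigma$, independent of $z(0)$, and*

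$$g_*=4\ell^2\int_0^\infty t^2\,\Phi\Big(-\frac{t\ell}{\sqrt2}\Big)\phi(t)\,dt.$$

*The acceptance rate converges to $\alpha(\sqrt2\ell)$, evaluated with $\mathbb I=1$.*

Since $2g_*=g(\sqrt2\ell)$ when $\mathbb I=1$, Corollary 3.1 applies again.

**Corollary 5.1.** *The optimal scale is $2.426/\sqrt2$, and the optimal acceptance rate is $0.439$.*

We do not treat the within-Gibbs variant of this result, Theorem 5.2 of DB. Its printed speed needs correction, since for $\Psi=0$ and $c<1$ it disagrees with their Theorem 3.2.

## 6 Comparison with earlier proofs

### 6.1 A single iteration

DB first approximate the acceptance probability by a Gaussian expression and then extract the drift from it. The drift comes from a term of order $d^{-1/2}$, so this route requires control of the approximation error at that order.

We subtract the acceptance probabilities for $b_1=+1$ and $b_1=-1$ before taking any limit. The factor $d^{-1/2}$ comes out exactly and multiplies a bounded difference quotient. Convergence in distribution of $\Lambda$, with no rate, is then enough. A second-order Taylor formula provides it.

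### 6.2 Passage to the process limit

The generator method needs a core for the limiting generator and a convergence theorem for projections of Markov processes. Durmus et al. (2017) prove tightness and identify the limit through a martingale problem. Zanella, Bédard and Kendall (2017) use Mosco convergence and capacities.

The method of Mattingly, Pillai and Stuart (2012), put in general form by Pillai, Stuart and Thiéry (2014), is more direct. It still needs a martingale invariance principle and, for a stationary start, the joint limit of the noise and the initial state. In our construction the noise is a Brownian path, independent of the initial state, for every $d$. Only the clock at which it is read has to converge, and Doob's inequality gives this.

## 7 Conclusion

The two terms of the Langevin limit come from two kinds of iteration. Those that accept both signs of a coordinate produce its Brownian motion. Those that accept only one sign can move it only towards the proposal of higher density, and they produce its drift. This distinction gives a short proof of the diffusion limit behind the 0.439 rule. Like the results of DB, ours assume a stationary start.

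# Supplementary Material

## S-1 Proof of Theorem 3.1

Let $L=\sup|\psi'|$, and write $g=g(\ell)=E[2u^2\Phi(-u\sqrt{\mathbb I}/2)]$.

Since $f$ is positive and integrable, $\liminf|f'|=0$ at both $+\infty$ and $-\infty$. Integrate $f''=(\psi^2+\psi')f$ over intervals increasing to $\mathbb R$ at whose endpoints $f'$ tends to zero. This gives $\mathbb I=-E_f\psi'\le L$. Also $\mathbb I>0$, because $f$ is not constant.

**Step 1: one iteration.** Let $x=(x_1,x_2,\ldots)$ be i.i.d. with density $f$. By the strong law, almost surely the empirical distribution of $x_1,\ldots,x_d$ converges weakly to $f$, and $d^{-1}\sum_{i\le d}\psi(x_i)^2\to\mathbb I$. The latter implies $d^{-1}\max_{i\le d}\psi(x_i)^2\to0$.

Fix such an $x$ and a value $u>0$, so that only the signs are random. Put $\sigma=u\sqrt{\mathbb I}$. Taylor's formula gives

$$\Lambda=\frac u{\sqrt d}\sum_{i\le d}b_i\psi(x_i)+\frac{u^2}{2d}\sum_{i\le d}\psi'(\tilde x_i),\qquad|\tilde x_i-x_i|\le\epsilon.\tag{S.1}$$

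The first term has characteristic function $\prod_i\cos\big(tu\psi(x_i)/\sqrt d\big)\to e^{-t^2\sigma^2/2}$. Whatever the signs, the empirical distribution of the $\tilde x_i$ also converges weakly to $f$, since $\epsilon\to0$. As $\psi'$ is bounded and continuous, the second term tends to $-\sigma^2/2$ uniformly in $b$. Hence $\Lambda\Rightarrow G\sim N(-\sigma^2/2,\sigma^2)$.

Let $\Lambda^\pm$ be the values of $\Lambda$ with $b_1$ set to $\pm1$, and put $a^\pm=a(\Lambda^\pm)$. Then

$$\Lambda^+-\Lambda^-=\log\frac{f(x_1+\epsilon)}{f(x_1-\epsilon)}=2\epsilon\,\psi(\hat x),\qquad|\hat x-x_1|\le\epsilon.\tag{S.2}$$

Since $\Lambda$ is one of $\Lambda^\pm$, we have $(\Lambda^+,\Lambda^-)\Rightarrow(G,G)$.

Put $a'(r)=e^r\mathbf 1_{\{r<0\}}$. The density $p$ of $G$ satisfies $e^rp(r)=p(-r)$, so

$$Ea'(G)=P(G>0)=\Phi(-\sigma/2),\qquad Ea(G)=2\Phi(-\sigma/2).\tag{S.3}$$

Write $a(r)-a(s)=(r-s)q(r,s)$, where $q(r,s)=\int_0^1a'(s+t(r-s))\,dt$. The function $q$ takes values in $[0,1]$ and is continuous at $(r,r)$ for $r\ne0$, with value $a'(r)$. Since $P(G=0)=0$, the continuous mapping theorem gives

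$$E_b\min(a^+,a^-)\to2\Phi(-\sigma/2),\qquad E_b\,\frac{a^+-a^-}{2\epsilon}\to\psi(x_1)\Phi(-\sigma/2),\tag{S.4}$$

where $E_b$ averages over the signs. By (S.2), we also have

$$|a^+-a^-|\le2\epsilon\,\big(|\psi(x_1)|+Lu\big).\tag{S.5}$$

Likewise $E_ba(\Lambda)\to2\Phi(-\sigma/2)$. Averaging this over $x$ and $u$ gives the limiting acceptance rate $\alpha(\ell)$.

**Step 2: the coupling.** We use a standard fact: Brownian motion started at $0$ leaves $(-\epsilon,\epsilon)$ through either end with probability $1/2$, at a time with mean $\epsilon^2$ and second moment $5\epsilon^4/3$.

Let $B$ be a Brownian motion independent of $x$. Set $X_0=(x_1,\ldots,x_d)$ and $S_0=0$. At iteration $k$, draw $u,b_2,\ldots,b_d,V$ afresh, independently of $x$ and $B$. Together with $X_k$, these determine $a^\pm$. Call the iteration *free* if $V\le\min(a^+,a^-)$, and choose $b_1$ as follows.

- If the iteration is free, let $\tau_k$ be the exit time of $B(S_k+\cdot)-B(S_k)$ from $(-\epsilon,\epsilon)$, and let $b_1$ be the sign at exit.
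- Otherwise, let $\tau_k=0$ and draw $b_1$ as a fresh fair sign.

Accept or reject as usual, and put $S_{k+1}=S_k+\tau_k$.

Let $\mathcal F_k$ be generated by $x$, the draws before iteration $k$, and the path of $B$ up to $S_k$. Each $S_k$ is a stopping time for the filtration of $B$ enlarged at time zero by $x$ and all the fresh draws. By the strong Markov property, $b_1$ is in both cases a fair sign given $\mathcal F_k,u,b_2,\ldots,b_d,V$. Thus $(X_k)$ is exactly the stationary TMCMC chain. By construction,

$$X_{n,1}=x_1+B(S_n)+\sum_{k<n}D_k,\qquad D_k=\epsilon b_1\mathbf 1\{\text{iteration $k$ is accepted but not free}\}.\tag{S.6}$$

Averaging over one iteration, and using $d\epsilon^2=u^2$, gives

$$d\,E[\tau_k\mid\mathcal F_k]=E\big[u^2\min(a^+,a^-)\mid X_k\big]=:v_d(X_k),$$

$$d\,E[D_k\mid\mathcal F_k]=E\Big[u^2\,\frac{a^+-a^-}{2\epsilon}\,\Big|\,X_k\Big]=:m_d(X_k).$$

By (S.4), (S.5) and dominated convergence in $(x,u)$,

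$$v_d(X_0)\to g,\qquad m_d(X_0)\to\tfrac12g\,\psi(x_1)\qquad\text{in }L^1.\tag{S.7}$$

Moreover, by the exit time moments and (S.5),

$$E\tau_0^2\le\tfrac53E\epsilon^4=O(d^{-2}),\qquad ED_0^2=\tfrac12E\big[\epsilon^2|a^+-a^-|\big]=O(d^{-3/2}).\tag{S.8}$$

**Step 3: summation.** Fix $T>0$. Suppose that the variables $\zeta_k$ are identically distributed, that $\zeta_k$ is $\mathcal F_{k+1}$-measurable, and that $d\,E[\zeta_k\mid\mathcal F_k]=h_d(X_k)$. Apply Doob's $L^2$ inequality to the martingale $\sum_{k<n}(\zeta_k-h_d(X_k)/d)$. With stationarity, this gives for any integrable $h$

$$E\max_{n\le dT}\Big|\sum_{k<n}\Big(\zeta_k-\frac{h(X_k)}d\Big)\Big|\le T\,E|h_d(X_0)-h(X_0)|+2\big(Td\,E|\zeta_0|^2\big)^{1/2}.\tag{S.9}$$

Take $\zeta_k=\tau_k$ and then $\zeta_k=D_k$, and write $t_d=[dt]/d$. By (S.7) and (S.8),

$$\sup_{t\le T}|S_{[dt]}-gt_d|\xrightarrow{P}0,\qquad\sup_{t\le T}\Big|\sum_{k<[dt]}D_k-\frac g2\int_0^{t_d}\psi(U^d_r)\,dr\Big|\xrightarrow{P}0.\tag{S.10}$$

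Since $\psi$ is Lipschitz, the equation

$$U_t=x_1+B(gt)+\frac g2\int_0^t\psi(U_r)\,dr$$

has a unique continuous solution. By Brownian scaling, it has the law of the solution of (1). Subtract this equation at time $t_d$ from (S.6) at $n=[dt]$. For $t\le T$, we obtain

$$|U^d_t-U_t|\le R_d+\frac{gL}2\int_0^t|U^d_r-U_r|\,dr,$$

where $R_d$ is the second supremum in (S.10) plus

$$\sup_{t\le T}|B(S_{[dt]})-B(gt_d)|+\sup_{t\le T}|U_t-U_{t_d}|.$$

By (S.10) and the uniform continuity of $B$ and $U$ on compact intervals, $R_d\to0$ in probability. Gronwall's inequality yields

$$\sup_{t\le T}|U^d_t-U_t|\le e^{gLT/2}R_d\xrightarrow{P}0.$$

This holds for every $T$, so $U^d$ converges weakly to $U$ in the Skorohod topology. ∎

## S-2 Proof of Corollary 3.1

Write $\ell\sqrt{\mathbb I}/2=\cot\gamma$ with $0<\gamma<\pi/2$. For independent standard normals $Z,Z'$, the event $A=\{Z'>|Z|\cot\gamma\}$ is a wedge of half-angle $\gamma$. Polar coordinates give

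$$\alpha(\ell)=2P(A)=\frac{2\gamma}\pi,\qquad g(\ell)=2\ell^2E[Z^2\mathbf 1_A]=\frac8{\pi\mathbb I}\cot^2\gamma\,(\gamma-\sin\gamma\cos\gamma).$$

The first expression is the acceptance rate of one-dimensional Gaussian RWM given by Gelman, Roberts and Gilks (1996).

The derivative of the second expression in $\gamma$ has the sign of

$$Q(\gamma)=\sin\gamma\cos\gamma\,(1+\sin^2\gamma)-\gamma.$$

We have $Q(0)=0$, $Q(\pi/2)<0$ and $Q'(\gamma)=\sin^2\gamma\,(1-4\sin^2\gamma)$. So $Q$ has exactly one zero in $(0,\pi/2)$, where it changes from positive to negative. Numerically this zero is $0.68936$, which gives $2\cot\gamma=2.426$ and $2\gamma/\pi=0.439$ to three decimal places. ∎

## S-3 Proof of Theorem 4.1

In the coordinates $y_j=\theta_jx_j$, the target is i.i.d. and the proposed increments are $uw_jb_j$. Take an infinite i.i.d. sequence $y$, independent of the weights. For every $f$-integrable $h$,

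$$\sum_jw_j^2h(y_j)\xrightarrow{P}\rho^2E_fh.$$

For bounded $h$ this follows from (3), because the conditional variance given $w$ is at most $\|h\|_\infty^2\max_jw_j^2\sum_jw_j^2$. Approximation in $L^1(f)$ gives the general case.

Apply this to a countable convergence-determining family of bounded continuous functions, and to $\psi^2\mathbf 1_{\{|\psi|>K\}}$ for $K=0,1,\ldots$. Every subsequence then has a further subsequence along which, almost surely,

$$\sum_jw_j^2\delta_{y_j}\Rightarrow\rho^2f,\qquad\sum_jw_j^2\psi(y_j)^2\to\rho^2\mathbb I,\qquad\max_jw_j\big(1+|\psi(y_j)|\big)\to0.$$

These are the facts used in (S.1), with $w_j$ in place of $d^{-1/2}$. Therefore, with $\sigma=u\rho\sqrt{\mathbb I}$, the quantities $E_ba(\Lambda)$, $E_b\min(a^+,a^-)$ and $2E_bq(\Lambda^+,\Lambda^-)$ all converge in probability to $2\Phi(-\sigma/2)$. The first limit gives the acceptance rate.

Call an iteration free if $\chi_1=1$ and $V\le\min(a^+,a^-)$. The increment of the first coordinate and the right side of (S.2) acquire a factor $\chi_1$. With $n_d$ in place of $d$, we get

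$$v_d=E\big[\chi_1u^2\min(a^+,a^-)\mid y\big],\qquad m_d=E\big[\chi_1u^2\psi(\hat x)\,q(\Lambda^+,\Lambda^-)\mid y\big].$$

Since $\chi_1$ is independent of $(y,u)$, dominated convergence gives (S.7) with $g$ replaced by $cE[2u^2\Phi(-\sigma/2)]=c\rho^{-2}g(\rho\ell)$. The bounds (S.8) and Step 3 hold as written, again with $n_d$ in place of $d$. ∎

## S-4 Proof of Theorem 5.1

All norms are those of $\mathbb H^s$. The vectors $e_j=\lambda_j\varphi_j$ are orthogonal, and $\delta_J=(\sum_{j>J}\|e_j\|^2)^{1/2}$ is finite and tends to zero. Put $u=\sqrt2\ell|Z|$ and $\epsilon=u/\sqrt d$, so that $g_*=E[u^2\Phi(-u/2)]$. The proposed increment is $\epsilon\sum_{j\le d}b_je_j$, and its norm is at most $\epsilon\delta_0$.

For $x=\sum_jy_je_j$, set

$$F_j(x)=-y_j-\Psi'(x)e_j,\qquad F(x)=\sum_jF_j(x)e_j=-x-\Sigma\nabla\Psi(x).$$

For $j\le d$, the function $F_j$ is the derivative along $e_j$ of the log Lebesgue density of $\pi^d$. The map $F$ is Lipschitz, because $\Psi'$ is Lipschitz and $\sum_j\|e_j\|^4<\infty$.

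Let $x\sim\pi_0$, so that the $y_j$ are i.i.d. standard normal. Bounded convergence shows that $Ee^{-\Psi(P^dx)}\to Ee^{-\Psi(x)}>0$ and that $\pi^d\Rightarrow\pi$. In particular, the density of $\pi^d$ with respect to the law of $P^dx$ is bounded uniformly in $d$. It therefore suffices to prove one-step error estimates at the state $P^dx$.

**Step 1: one iteration.** Fix $x$ and $u$. The log ratio is that of Section S-1 for $f=\phi$, plus a difference of two values of $\Psi$. This difference tends to zero uniformly in $b$, by continuity of $\Psi$ at $x$. Hence $\Lambda\Rightarrow N(-u^2/2,u^2)$ for almost every $x$, which gives the acceptance rate. Changing a fixed finite set of signs changes $\Lambda$ by $o(1)$, uniformly in the other signs.

Define $\Lambda^\pm$ by setting $b_j=\pm1$. Then $\Lambda^+-\Lambda^-=2\epsilon F_j(\hat x)$, where $\hat x$ lies between the two proposals. Uniformly in the signs,

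$$F_j(\hat x)\to F_j(x),\qquad|F_j(\hat x)|\le C(1+|y_j|+\|x\|+u),$$

with $C$ independent of $j$ and $d$.

Let $m_d$ be $d$ times the conditional mean increment. As in (S.4), the coefficient of $e_j$ in $m_d(P^dx)$ tends to $g_*F_j(x)$. Both this coefficient and $F_j(P^dx)$ are bounded by $C'(1+|y_j|+\|x\|)$. Since $\sum_j\|e_j\|^2<\infty$, dominated convergence in $(j,x)$ and the density bound give

$$E\|m_d(X_0)-g_*F(X_0)\|^2\to0.\tag{S.11}$$

**Step 2: the coupling.** Since $\pi^d\Rightarrow\pi$, Skorohod's representation theorem lets us choose the initial states so that $X_0\to z(0)\sim\pi$ almost surely. Independently of these, take independent Brownian motions $B_j$, and put $W=\sum_jB_je_j$.

Fix $J$ and let $d\ge J$. Call an iteration free if it would be accepted for all $2^J$ values of $(b_1,\ldots,b_J)$. At a free iteration, read each $b_j$, $j\le J$, from the next exit of $B_j$, using a separate clock $S^j$. At other iterations use fresh signs. By induction and the strong Markov property for each $B_j$, the unused parts of the paths remain independent Brownian motions, independent of the past. So the chain has the correct law.

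By Step 1, the probabilities of being free and of being accepted, given $(x,u)$, both tend to $2\Phi(-u/2)$. As in (S.10), each clock $S^j_{[dt]}$ therefore converges in probability to $2g_*t$, uniformly on $[0,T]$.

Define $D_k$ by

$$X_n=X_0+\sum_{j\le J}B_j(S^j_n)e_j+\sum_{k<n}D_k.$$

The Brownian increments are centred, so $d\,E[D_k\mid\mathcal F_k]=m_d(X_k)$. Also

$$d\,E\|D_0\|^2\le\delta_0^2\,E\big[u^2\mathbf 1\{\text{accepted but not free}\}\big]+2\ell^2\delta_J^2=o(1)+2\ell^2\delta_J^2.\tag{S.12}$$

**Step 3: summation.** Let $z$ solve

$$z(t)=z(0)+W(2g_*t)+g_*\int_0^tF(z(r))\,dr.$$

Inequality (S.9) holds in a Hilbert space with the same proof. Apply it to $D_k$, using (S.11) and (S.12). Doob's inequality also gives

$$E\sup_{t\le T}\Big\|\sum_{j>J}B_j(2g_*t)e_j\Big\|\le2(2g_*T)^{1/2}\delta_J.$$

The Gronwall argument of Section S-1 now yields

$$\limsup_{d\to\infty}E\min\Big\{1,\ \sup_{t\le T}\|X_{[dt]}-z(t)\|\Big\}\le C_T\,\delta_J,$$

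with $C_T$ independent of $J$. Apply this on $[0,T+1]$. Since $z^d(t)$ is a convex combination of $X_{[dt]}$ and $X_{[dt]+1}$, and $z$ is continuous, a bound of the same form holds for $z^d$ on $[0,T]$.

Thus, for every bounded Lipschitz functional $H$ on $C([0,T],\mathbb H^s)$,

$$\limsup_{d\to\infty}|EH(z^d)-EH(z)|\le C_{H,T}\,\delta_J.$$

The left side does not depend on $J$. Letting $J\to\infty$ completes the proof. ∎
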